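# Simultaneous Failure Diagnosis of Stochastic Discrete Event Systems and Infinite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Codiagnosability of a stochastic discrete event system (SDES) guarantees that some site detects a failure. We ask when sites that share a clock, but never communicate, can all raise the alarm *at the same instant*. False alarms are forbidden, and the error probability must be small after every failure string. We consider finite stochastic automata that can idle in every state and whose failures lead into one strongly connected failure mode. The results are as follows. (1) We construct a group $\Gamma$ from the transition graph of the mode and the local projections. (2) If the mode is locally reversible and $\Gamma$ is finite, the error stays bounded away from zero, whatever delay is allowed. (3) If the mode is locally detectable, every site can diagnose the failure, and $\Gamma$ is infinite, then delay $n$ permits error $O((\log n)^3/n)$. The power of $n$ cannot be improved in general. For modes with both properties, (2) and (3) give a necessary and sufficient condition. (4) Every finitely presented group occurs as $\Gamma$, so the condition is undecidable. For two sites and a locally reversible mode with distinct private labels, $\Gamma$ is found by counting connected components.

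## I. Introduction

Failure diagnosis of discrete event systems was formalized by Sampath *et al.* [2]. Thorsley and Teneketzis [3] extended it to stochastic automata, for which verification is PSPACE-complete [5]. Decentralized diagnosis was studied by Qiu and Kumar [4] for logical systems, and by Liu, Qiu, Xing and Fan [1] for SDESs. In [1], several sites watch one stochastic automaton through different projections. After every failure string, at least one site must detect the failure with probability close to one. Other ways of fusing local decisions have since been examined, some of them undecidable [6].

Some responses to a failure, such as switching to a backup configuration, are safe only if all sites act together. It is then not enough that every site detects the failure, since the detection times differ. The sites could wait for the next multiple of a large number $n$, and for each fixed failure string this works as $n\to\infty$. However, the definition in [1] is uniform over failure strings, and a failure just before a multiple of $n$ may defeat this rule. This leads to a question that, to our knowledge, has not been asked: *which SDESs allow a simultaneous alarm, and with what delay?*

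Exact simultaneous action requires common knowledge [7]. Varghese and Lynch [8] showed that a shared random threshold reduces the disagreement probability in coordinated attack to the order of one over the number of rounds; see also [9]. Our sites cannot send each other a threshold. They must extract it from their observations of the failed system.

For memoryless sources, such extraction is settled by the work of Gács and Körner [10] and Witsenhausen [11]. Two observers can agree on a nondegenerate bit with vanishing error exactly when the bipartite support graph of one sample is disconnected. Later work includes many observers [12], adversarial memory [13], and particular Markov sources [14]. We know of no earlier structural criterion for the projections of a stochastic automaton.

We show that, for a class of such automata, the criterion is the *infinitude of a fundamental group*. Suppose that every state can idle and that failures lead into one strongly connected mode. Suppose also that each transition of the mode that is hidden from some site can be undone without some site noticing (local reversibility), and that each site can occasionally identify the state (local detectability). Then a simultaneous alarm is possible exactly when every site can diagnose the failure and the group of the mode is infinite. The answer does not depend on the values of the positive transition probabilities. There is also a gap: the optimal error either does not tend to zero or is $O((\log n)^3/n)$. This gives a delay bound, of the kind asked for at the end of [1], for the simultaneous problem.

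Fundamental groups were used to classify asynchronous agreement tasks in [15], and dynamics constrained by group relations were studied in [16]. Our proofs borrow the random threshold of [8], an absorption argument for constrained Poincaré inequalities from Martinelli and Toninelli [17], and the nearly harmonic Hilbert space embeddings of Lee and Peres [18]. The versions needed are proved below.

Section II fixes the model. Section III defines simultaneous codiagnosability and constructs the group. Section IV proves the condition, discusses its verification, and gives examples. Section V concludes.

## II. Notations and Preliminaries

### A. Stochastic Automata with a Clock

Let $G=(Q,\Sigma,\eta,q_0)$ be a finite stochastic automaton as in [1], [3]. Thus $\eta(q,\sigma,q')$ is the probability that, from state $q$, the next event is $\sigma$ and the next state is $q'$. These probabilities sum to one for each $q$, and each pair $(q,\sigma)$ has at most one successor.

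A *transition* is a triple $e$ with $\eta(e)>0$. Its source is $e^-$ and its target is $e^+$. Strings of $L(G)$ are identified with paths from $q_0$. Paths may be empty. Two paths are *coterminal* if they have the same first state and the same last state.

There are $m\ge2$ sites. Site $j$ observes the events in $\Sigma_{o,j}$, and the projection $P_j$ erases all other events. No site observes a failure event.

Every transition takes one time unit, and the sites share a clock. The *$j$-view* of a path is therefore the word obtained by replacing each event outside $\Sigma_{o,j}$ by a blank. In the model of [1], this amounts to inserting after each event a tick that all sites observe.

We assume the following throughout.

(*A1*) Some string contains a failure. All failure transitions lead into a strongly connected set $R$ of states, called the *failure mode*. Every transition from a state of $R$ stays in $R$ and is not a failure.

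(*A2*) Every state has an *idle* self-loop $\iota$, which is not a failure and which no site observes. We fix $\alpha\in(0,1)$ below all idle probabilities.

Let $\Psi$ be the set of strings that end in a failure. The letters $c,C$ denote positive constants that depend only on $G$ and the projections, and may change from line to line. We write $d_{TV}$ for total variation distance.

### B. Local Failure Diagnosis

Let $T_j$ be the first time at which every string with the current $j$-view contains a failure.

*Definition 1 ([3]):* $G$ is *diagnosable at site $j$* if $\sup_{s\in\Psi}\Pr(T_j>|s|+n\mid s)\to0$ as $n\to\infty$.

*Lemma 1:* If $G$ is diagnosable at site $j$, then $\sup_{s\in\Psi}E[T_j-|s|\mid s]<\infty$.

*Proof:* The state of $G$ and the state of the local diagnoser together form a finite Markov chain. From each pair reachable after a failure, a pair in which the diagnoser is certain of the failure is reachable. Otherwise $T_j=\infty$ would have positive probability after some $s\in\Psi$. In a finite chain, this bounds the mean hitting time uniformly. □

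## III. Simultaneous Codiagnosability and the Group of the Failure Mode

### A. Defining Simultaneous Codiagnosability

An *alarm rule* for site $j$ is a stopping time $\tau_j$ of its view, with $\tau_j\ge T_j$. The inequality says exactly that there are no false alarms. Memory is unrestricted.

*Definition 2:* The *optimal error with delay $n$* is

$$\varepsilon(n)=\inf_{\tau_1,\dots,\tau_m}\ \sup_{s\in\Psi}\ \big[1-\Pr(\tau_1=\dots=\tau_m\le |s|+n\mid s)\big].$$

$G$ is *simultaneously codiagnosable* if $\varepsilon(n)\to0$.

As in [1], the failure string is arbitrary and only its continuation is random. Since $\tau_j\ge T_j$, simultaneous codiagnosability implies diagnosability at every site.

*Definition 3:* The mode $R$ is *locally reversible* if each of its transitions is either observed by all sites or lies on a directed cycle that is entirely invisible to some site.

It is *locally detectable* if each site $j$ has a *landmark*. This is a nonempty word $z_j$ that is the $j$-view of some path in $R$, such that all paths in $R$ with this view end in the same state.

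For example, an observed event that labels only one transition of $R$ is a landmark.

### B. Construction of the Group

Call two paths $x,y$ in $R$ *related* if they are coterminal and $P_j(x)=P_j(y)$ for some $j$.

*Definition 4:* Fix a spanning tree of the undirected transition graph of $R$. The *group of the mode*, $\Gamma$, has one generator $[e]$ for each transition of $R$. Writing $[e_1\cdots e_k]=[e_1]\cdots[e_k]$, its relations are

$$[e]=1\ \text{ for tree transitions},\qquad [x]=[y]\ \text{ for related paths}.$$

Equivalently, $\Gamma$ is the fundamental group of the transition graph with a disc glued between each pair of related paths. It depends neither on the tree nor on the values of $\eta$. Note that $[\iota]=1$.

The *lifted graph* $\widetilde R$ has vertex set $\Gamma\times R$, and an edge from $(g,e^-)$ to $(g[e],e^+)$ for every $g$ and $e$. It has bounded degree and is connected as an undirected graph. The group $\Gamma$ acts on it by left multiplication, and the Markov chain on $R$ lifts to it.

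## IV. Necessary and Sufficient Condition of Simultaneous Codiagnosability

Parts A and B determine whether the sites can extract a common random bit from the failure mode. Part C applies this to alarms.

### A. Finite Groups Prevent a Common Bit

Call two paths *linked* if they are joined by a chain of coterminal paths of equal length in which consecutive paths have the same view at some site. Linking is preserved by adding a common prefix or suffix.

*Lemma 2:* Let $R$ be locally reversible and $\Gamma$ finite. Then $\widetilde R$ is strongly connected. Moreover, there is $K$ such that coterminal paths $x,y$ of equal length are linked whenever $[x]=[y]$ and each has at least $K$ idle steps.

*Proof:* No event of $R$ is observed by all sites, since counting its occurrences would give a nonzero homomorphism $\Gamma\to\mathbb Z$.

Let $\sim$ be the smallest equivalence on paths that contains all related pairs and is compatible with concatenation. Every transition $e$ lies on a cycle $ex$ invisible to some site. Hence $ex$ and $xe$ are equivalent to empty paths, and every transition is invertible modulo $\sim$. Also, every edge of $\widetilde R$ lies on a directed cycle, which proves the first claim.

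Let $t_q$ be the class of the tree walk from a fixed root to $q$. The assignment $[e]\mapsto t_{e^-}\,e\,t_{e^+}^{-1}$ respects the relations of $\Gamma$. Consequently, coterminal paths with $[x]=[y]$ satisfy $x\sim y$.

The paths $e\iota$ and $\iota e$ have the same view at a site that does not observe $e$. Thus idle steps can be moved freely within a linking class. If $x,y$ are related through site $j$, inserting idle steps makes their $j$-views equal. It follows that

$$x\sim y\quad\Longrightarrow\quad x\iota^a\text{ and }y\iota^b\text{ are linked for some }a,b\ge0. \tag{1}$$

Indeed, the relation on the right is an equivalence, is compatible with concatenation, and contains all related pairs.

Put $d=|\widetilde R|$. Choose $K$ so that (1) holds with $a,b\le K$ for the finitely many pairs with $|x|,|y|\le d$.

A path with at least $K$ idle steps is linked to some $x\iota^a$ with $a\ge K$. If $|x|\ge d$, its lift repeats a vertex within $d$ steps. So $x$ contains a nonempty closed subpath $w$ with $|w|\le d$ and $[w]=1$. Move $K$ idle steps next to $w$ and use (1) to replace $w$ by idle steps. Repeating this gives $|x|<d$, still with $a\ge K$. By (1), two such reduced paths are linked if they have the same total length, endpoints and group element. □

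*Proposition 1:* Let $R$ be locally reversible and $\Gamma$ finite. There is $C$ with the following property. Run the automaton from any state of $R$ for any number of steps. If $f$ is a function of the path, and each $f_j$ is a function of its $j$-view, then

$$\operatorname{Var}f\le C\sum_{j=1}^m\|f-f_j\|_2^2. \tag{2}$$

*Proof:* We prove an inequality for two blocks and then sum it along the path.

*Step 1: Two blocks.* The chain on $\widetilde R$ is finite, irreducible and aperiodic. Choose $\ell$ so that, from every vertex, the following hold:

- the law after $\ell$ steps is within $1/64$ of stationarity;
- at least $K$ of these steps are idle with probability at least $63/64$.

Consider a random path of length $2\ell$ from a fixed state. Let $X$ be its first half and $\mathcal C$ its linking class. By Lemma 2, when the second half has $K$ idle steps, $\mathcal C$ is a fixed function of the lifted endpoint. Hence the conditional laws $p_x$ of $\mathcal C$ given $X=x$ satisfy $d_{TV}(p_x,p_{x'})\le1/16$.

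For a mean-zero function $u$ of $\mathcal C$, the Cauchy–Schwarz inequality gives

$$(p_x(u)-p_{x'}(u))^2\le 2d_{TV}(p_x,p_{x'})\,\big(p_x(u^2)+p_{x'}(u^2)\big).$$

Averaging over independent $x,x'$ yields $\|E[u\mid X]\|_2^2\le\|u\|_2^2/8$.

The quadratic form $\sum_j\|g-E[g\mid j\text{-view, last state}]\|_2^2$ vanishes exactly on the functions $g$ of $\mathcal C$. The space is finite-dimensional, so there is $C_0$ such that

$$\|g-E[g\mid\mathcal C]\|_2^2\le C_0\sum_j\|g-g_j\|_2^2$$

whenever each $g_j$ depends only on the $j$-view and the last state. We take one $C_0$ for all initial states. For $g$ of mean zero, apply the two estimates with $u=E[g\mid\mathcal C]$ to get

$$\|E[g\mid X]\|_2^2\le 2C_0\sum_j\|g-g_j\|_2^2+\tfrac14\|g\|_2^2. \tag{3}$$

*Step 2: Summation.* Continue the run indefinitely. Let $\mathcal F_i$ be generated by its first $i\ell$ steps, and put $d_if=E[f\mid\mathcal F_i]-E[f\mid\mathcal F_{i-1}]$.

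Condition on $\mathcal F_{i-1}$. Then $g=d_if+d_{i+1}f$ is a mean-zero function of the next $2\ell$ steps. By the Markov property, $g_j=d_if_j+d_{i+1}f_j$ depends only on the $j$-view and the last state of these steps. By (3) and orthogonality of martingale differences,

$$\|d_if\|_2^2\le 2C_0\sum_j\big(\|d_i(f-f_j)\|_2^2+\|d_{i+1}(f-f_j)\|_2^2\big)+\tfrac14\big(\|d_if\|_2^2+\|d_{i+1}f\|_2^2\big).$$

Summing over $i\ge1$ gives $\operatorname{Var}f\le4C_0\sum_j\|f-f_j\|_2^2+\frac12\operatorname{Var}f$. □

### B. Infinite Groups Provide a Common Bit

In this part $\Gamma$ is infinite, and local reversibility is not assumed. Let $\pi$ be the stationary law on $R$. Let $(e_t)_{t\in\mathbb Z}$ be the stationary sequence of transitions, and put $y_t=e_t^+$. Define

$$W_{u,t}=(y_u,\,[e_{u+1}\cdots e_t],\,y_t),\qquad \mu_N=\text{the law of }W_{0,N}.$$

The law $\mu_{N+1}$ is obtained from $\mu_N$ by a fixed Markov kernel. Hence $d_{TV}(\mu_N,\mu_{N+r})$ is nonincreasing in $N$. By (A2), $\mu_N$ is a $\mathrm{Binomial}(N,1-\alpha)$ mixture of fixed laws, so $d_{TV}(\mu_N,\mu_{N+1})\to0$.

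We first show that $W_{0,N}$ reveals something about $N$ at every scale.

*Lemma 3:* There are $\beta\in(0,1/2]$ and an integer $K\ge2$ such that $d_{TV}(\mu_N,\mu_{KN})\ge\beta$ for all large $N$.

*Proof:* Let $\xi_t=([e_1\cdots e_t],y_t)$. Let $D_t\le t$ be the undirected distance in $\widetilde R$ from $\xi_0$ to $\xi_t$; it is a function of $W_{0,t}$. By the subadditive ergodic theorem, $D_t/t$ converges almost surely to a constant $v$. If $v>0$, take $K=2$. Assume now that $v=0$, so that $ED_t^2=o(t^2)$.

*Step 1: An embedding.* Let $\mathsf P$ be the Markov operator on $\ell^2(\widetilde R)$, where $(g,q)$ has the invariant weight $\pi(q)$. Put

$$\mathsf S=I-\tfrac12(\mathsf P+\mathsf P^*),\qquad \mathcal E(\psi)=\langle\psi,\mathsf S\psi\rangle,\qquad B_\psi(g,q)=(\psi(hg,q))_{h\in\Gamma}\in\ell^2(\Gamma).$$

Direct computation gives

$$E\|B_\psi(\xi_t)\|^2=\|\psi\|^2,\qquad E[B_\psi(\xi_t)\mid\xi_0]=B_{\mathsf P^t\psi}(\xi_0),\qquad E\|B_\psi(\xi_1)-B_\psi(\xi_0)\|^2=2\mathcal E(\psi).$$

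There are finitely many transitions, so $B_\psi$ is Lipschitz on $\widetilde R$ with constant $C\sqrt{\mathcal E(\psi)}$. In particular,

$$\|\psi-\mathsf P^t\psi\|^2\le C\,\mathcal E(\psi)\,ED_t^2. \tag{4}$$

Since $\widetilde R$ is infinite and connected, $\mathcal E(\psi)>0$ for $\psi\ne0$.

*Step 2: Small drift.* We claim that

$$\inf_{\psi\neq0}\|(I-\mathsf P)\psi\|^2/\mathcal E(\psi)=0. \tag{5}$$

Write $\mathsf P=\alpha I+(1-\alpha)\mathsf P'$ with $\|\mathsf P'\|\le1$. Expanding gives $\|\mathsf P\psi\|^2\le\|\psi\|^2-2\alpha\mathcal E(\psi)$. If $0$ were outside the spectrum of $\mathsf S$, then $\|\mathsf P\|<1$ and all $t$-step probabilities would decay exponentially. Balls grow at most exponentially, so this would force $v>0$.

Thus $0$ is in the spectrum but is not an eigenvalue. For arbitrarily small $\delta>0$, there is therefore a unit vector $\psi$ in the spectral subspace of $\mathsf S$ for $[\delta,2\delta]$.

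Fix $M$ and let $\psi'=M^{-1}\sum_{0\le t<M}\mathsf P^t\psi$. By (4),

$$\|(I-\mathsf P)\psi'\|^2\le C\delta\,ED_M^2/M^2,\qquad \|\psi'-\psi\|\le CM\sqrt\delta.$$

For small $\delta$, we get $\langle\mathsf S\psi,\psi'\rangle\ge\delta-2\delta\|\psi'-\psi\|\ge\delta/2$. Since $\langle\mathsf S\psi,\psi'\rangle^2\le\mathcal E(\psi)\mathcal E(\psi')$, it follows that $\mathcal E(\psi')\ge\delta/8$. Letting $M\to\infty$ proves (5).

*Step 3: Separation.* Given $K$ and $N$, choose $\psi$ with $\mathcal E(\psi)=1/2$ and $\|(I-\mathsf P)\psi\|\le1/(2KN)$. Subtracting the conditional mean of each step, write

$$B_\psi(\xi_t)-B_\psi(\xi_0)=Y_t+Z_t\qquad(t\le KN).$$

Here $E\|Z_t\|^2\le1/4$. The process $Y$ is a martingale whose increments are bounded by $C$ and have mean square in $[3/4,1]$. Hence $3t/4\le E\|Y_t\|^2\le t$.

Expanding the fourth power gives $E\|Y_{t+1}\|^4\le E\|Y_t\|^4+C(1+t)$, so $E\|Y_t\|^4\le Ct^2$. By the Paley–Zygmund inequality, $\Pr(\|Y_{KN}\|\ge\sqrt{KN}/2)\ge c_0$, with $c_0>0$ independent of $K$ and $N$.

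Let $\mathcal A$ be the set of triples $(p,g,q)$ with $\|B_\psi(g,q)-B_\psi(1,p)\|\ge\sqrt{KN}/4$. Chebyshev's inequality gives $\mu_{KN}(\mathcal A)\ge c_0-4/K$ and $\mu_N(\mathcal A)\le36/K$. Take $K\ge80/c_0$. □

Next we find a function of a long path that is influenced by the middle of the path, even after both ends are averaged out.

*Lemma 4:* For all large $n$, there are integers $k\in[cn/\log n,\,n]$ and $\ell\in[n,Cn]$, and a $\{0,1\}$-valued function $H$, such that

$$\operatorname{Var}E[H(W_{-2k,\ell+2k})\mid e_1,\dots,e_\ell]\ge\beta^2/128.$$

*Proof:* Let $r(N)$ be the least $r$ with $d_{TV}(\mu_N,\mu_{N+r})\ge\beta$. For large $N$, we have $2\le r(N)\le KN$.

Put $J=\lceil\log_2(2Kn)\rceil$ and $k=\lfloor n/(4J)\rfloor$. The function $r$ cannot more than double at every step of $n,n+4k,\dots,n+4kJ$, since its last value is at most $2Kn$. So there is $N\in[n,2n-4k]$ with

$$r':=r(N+4k)\le2r(N)\le4(r(N)-1).$$

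Choose an indicator $H$ with $\mu_{N+4k+r'}(H)-\mu_{N+4k}(H)\ge\beta$.

By the Markov property, the conditional expectation in the statement equals $h(W_{0,\ell})$ for one function $h$ that does not depend on $\ell$. Moreover, $\mu_\ell(h)=\mu_{\ell+4k}(H)$.

Split $[N,N+r']$ into four intervals with integer endpoints and length less than $r(N)$. One of them has endpoints $\ell,\ell'$ such that the means $a=\mu_\ell(h)$ and $a'=\mu_{\ell'}(h)$ differ by at least $\beta/4$. Monotonicity gives $d_{TV}(\mu_\ell,\mu_{\ell'})<\beta\le1/2$.

Integrate $(a-a')^2\le2(h-a)^2+2(h-a')^2$ against $\min(\mu_\ell,\mu_{\ell'})$, which has mass at least $1/2$. It follows that $h$ has variance at least $\beta^2/128$ under one of the two laws. □

*Proposition 2:* Let $R$ be locally detectable and $\Gamma$ infinite. For every large $n$ there are bits $\varphi_1,\dots,\varphi_m$, where $\varphi_j$ is a function of the $j$-view of $n$ steps, such that from every state of $R$,

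$$c\le\Pr(\varphi_1=1)\le1-c,\qquad \Pr(\varphi_1,\dots,\varphi_m\text{ are not all equal})\le C(\log n)^3/n. \tag{6}$$

*Proof:* We begin with the stationary process on the window $(-2k,\ell+2k]$ of Lemma 4.

*Step 1: Averaging over endpoints.* For times $u<t$ in $[-2k,\ell+2k]$, put

$$M_{u,t}=E[H(W_{-2k,\ell+2k})\mid e_{u+1},\dots,e_t].$$

This is a function of $W_{u,t}$. By the Markov property, it is a martingale as $t$ increases, and also as $u$ decreases. Let $I^-=\{-k+1,\dots,0\}$ and $I^+=\{\ell,\dots,\ell+k-1\}$, and define

$$F=k^{-2}\sum_{u\in I^-}\sum_{t\in I^+}M_{u,t}\in[0,1].$$

Since $E[F\mid e_1,\dots,e_\ell]=M_{0,\ell}$, we have $\operatorname{Var}F\ge\beta^2/128$.

*Step 2: Every site can estimate $F$.* Let $X_j$ be the $j$-view of the window, and put $F_j=E[F\mid X_j]$. Mark each time at which an occurrence of the landmark $z_j$ in $X_j$ ends.

From any state, $z_j$ appears within a bounded number of steps with probability bounded below. So, for a suitable $\Lambda=O(\log n)$, every $\Lambda$ consecutive times in the window contain a mark, except with probability at most $n^{-2}$. This event is determined by $X_j$. Condition on a view for which it holds. For large $n$ we have $\Lambda<k$.

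The states at marked times are now fixed. The marks therefore cut the path into conditionally independent pieces, because the probability of a path is a product over its pieces. The first and last pieces do not affect $F$.

Consider a piece $(a,b]$ between consecutive marks. All its possible values are related paths, so its group element is fixed. Thus it does not affect $W_{u,t}$ unless $u$ or $t$ lies in $(a,b)$. This interval meets at most one of $I^-$ and $I^+$.

Suppose that it meets $I^+$, so that $a>0$. Write

$$F=k^{-1}\sum_{t\in I^+}A_t,\qquad A_t=k^{-1}\sum_{u\in I^-}M_{u,t}\quad(0<t\le\ell+2k).$$

Replacing $A_t$ by $A_a$ for $a<t<b$ gives a variable $F'$ that does not depend on this piece. It satisfies

$$(F-F')^2\le\frac{\Lambda^3}{k^2}\sum_{a<t\le b}(A_t-A_{t-1})^2.$$

Pieces meeting $I^-$ are treated symmetrically, using the martingale in $u$.

The Efron–Stein inequality [19] states that a function $F$ of independent variables has $\operatorname{Var}F\le\sum_iE(F-F'_i)^2$ whenever $F'_i$ does not depend on the $i$th variable. Apply it conditionally on $X_j$ and take expectations. The squared increments of a $[0,1]$-valued martingale have total expectation at most one. Hence

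$$\|F-F_j\|_2^2\le2\Lambda^3/k^2+n^{-2}=O((\log n)^5/n^2). \tag{7}$$

*Step 3: Rounding.* By (7), $\operatorname{Var}F_1\ge c$ for large $n$. For $\theta\in[0,1]$, let $\varphi_j^\theta=\mathbf 1\{F_j>\theta\}$. Then

$$\int_0^1\operatorname{Var}\varphi_1^\theta\,d\theta\ge\operatorname{Var}F_1,\qquad \int_0^1\Pr(\varphi_1^\theta\ne\varphi_j^\theta)\,d\theta=E|F_1-F_j|.$$

The first inequality shows that $\operatorname{Var}\varphi_1^\theta\ge c/2$ on a set of $\theta$ of measure at least $c/2$. By the second and (7), some $\theta$ in this set gives (6) for the stationary process.

Finally, choose $d$ so that all $d$-step transition probabilities on $R$ are positive, and start the window after $d$ steps. From any state, its law then lies between two constant multiples of the stationary law. The total length is $O(n)$, so rescaling $n$ completes the proof. □

*Remark 1:* Applied to bits, (2) gives $\operatorname{Var}\varphi_1\le Cm\Pr(\text{disagreement})$. Thus, for a locally reversible and locally detectable mode, a nondegenerate common bit can be extracted with vanishing error exactly when $\Gamma$ is infinite. This is a counterpart of the theorem of [11] for these Markov sources.

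### C. The Condition and the Delay Bound

*Theorem 1:* Let $G$ satisfy (A1) and (A2).

(a) If $R$ is locally reversible and $\Gamma$ is finite, then $\inf_n\varepsilon(n)>0$.

(b) If $R$ is locally detectable, $\Gamma$ is infinite, and $G$ is diagnosable at every site, then $\varepsilon(n)=O((\log n)^3/n)$.

Consequently, when $R$ is both locally reversible and locally detectable, $G$ is simultaneously codiagnosable if and only if it is diagnosable at every site and $\Gamma$ is infinite.

*Proof of (a):* Consider alarm rules with worst-case error $\varepsilon<1/2$ at delay $n$. Fix $w\sigma_f\in\Psi$, and put

$$s_k=w\iota^k\sigma_f,\qquad t=|s_0|+n,\qquad p_k=\Pr(\tau_1\le t\mid s_k).$$

Then $p_0>1/2$. Also $p_{n+1}=0$, because there are no false alarms.

For $k\le n$, apply Proposition 1 to the continuation of $s_k$, with $f_j=\mathbf 1\{\tau_j\le t\}$ and $f=f_1$. This gives

$$p_k(1-p_k)\le Cm\varepsilon.$$

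The strings $s_k\iota$ and $s_{k+1}$ have the same views and end in the same state. Therefore

$$1-p_k\ge\alpha(1-p_{k+1}).$$

Take the largest $k\le n$ with $p_k\ge1/2$. Then $1-p_k\ge\alpha/2$, and so $\varepsilon\ge\alpha/(4Cm)$.

*Proof of (b):* The sites will round their detection times using common random cut points.

*Step 1: Drawing a cut point.* Let $\lambda=1-c$, with $c$ from (6). Let $J$ be least with $\lambda^J\le1/n$, and put

$$n_i=\lceil n\lambda^{(i-1)/2}\rceil\qquad(1\le i\le J).$$

Then $\sqrt n\le n_i\le n$, and $\sum_in_i\le An$ for a constant integer $A$.

A *draw* applies Proposition 2 to consecutive windows of lengths $n_1,\dots,n_J$. It gives site $j$ a word $U_j\in\{0,1\}^J$. From any state of $R$, each prefix of length $i$ has probability at most $\lambda^i$ of beginning $U_1$.

Let $\nu$ be the sum of the laws of $U_1$ over all starting states in $R$. Its atoms are positive and at most $|R|/n$. With words ordered lexicographically, define

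$$\rho(z)=\big\lceil n\,\nu\{z':z'\le z\}/|R|\big\rceil\in\{1,\dots,n\}.$$

For every $a\in\{1,\dots,n\}$ and every starting state in $R$,

$$\Pr(\rho(U_1)=a)\le2|R|/n. \tag{8}$$

The set $\{z:\rho(z)\ge a\}$ has the form $\{z:z\ge z^*\}$. Suppose that it contains exactly one of $U_1,U_j$, and let $i$ be the first position where these words differ. Then $U_1$ agrees with $z^*$ in its first $i-1$ positions. By (6) and the Markov property,

$$\Pr\big(\mathbf 1\{\rho(U_1)\ge a\}\ne\mathbf 1\{\rho(U_j)\ge a\}\big)\le\sum_i\lambda^{i-1}\frac{C(\log n)^3}{n_i}=O\Big(\frac{(\log n)^3}{n}\Big). \tag{9}$$

*Step 2: The rules.* Epoch $k$ consists of the times $kn+1,\dots,(k+1)n$. Its draw starts at time $(k+2)n$ and gives site $j$ the cut point $kn+\rho(U_j)$. Different draws may overlap.

For $t$ in epoch $k$, let $\kappa_j(t)=k$ if $t$ is at or before this cut point, and $\kappa_j(t)=k+1$ otherwise. Set

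$$\tau_j=(\kappa_j(T_j)+2+A)\,n.$$

The required draw is complete by this time, and $\tau_j\ge T_j$. So $\tau_j$ is an alarm rule.

*Step 3: The error.* Fix $s\in\Psi$ with $|s|$ in epoch $k$, and put $\Delta=\max_jT_j-|s|$. Lemma 1 gives $E[\Delta\mid s]\le C$, and hence $\Pr(\Delta>n\mid s)\le C/n$.

Condition on the run up to time $(k+2)n$, and suppose that $\Delta\le n$. The times $T_j$ are then fixed and lie in epochs $k$ and $k+1$. The draws of both epochs are still in the future.

By (9), $\kappa_j(T_j)\ne\kappa_1(T_j)$ has conditional probability $O((\log n)^3/n)$. Moreover, $\kappa_1(t)\ne\kappa_1(t+1)$ only when $t$ is a cut point of site 1. By (8), $\kappa_1(T_j)\ne\kappa_1(|s|)$ has conditional probability at most $2|R|\Delta/n$.

Taking expectations, all alarms coincide and occur by time $|s|+(A+4)n$, except with probability $O((\log n)^3/n)$. The bound is uniform in $s$. Since $\varepsilon(n)$ is nonincreasing, (b) follows. □

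### D. Checking the Condition

The group is easy to compute when events identify transitions. A *cell* of site $j$ is a connected component of the graph on $R$ formed by the transitions invisible to $j$.

*Proposition 3:* Let $m=2$ and let $R$ be locally reversible. Suppose that each non-idle transition of $R$ has its own event, observed by exactly one site. If site $j$ has $k_j$ cells, then $\Gamma$ is free of rank $|R|-k_1-k_2+1$.

If, in addition, $G$ is diagnosable at both sites and each observes some transition of $R$, then $G$ is simultaneously codiagnosable exactly when $|R|\ge k_1+k_2$.

*Proof:* Discard the idle loops, which are trivial in $\Gamma$. By local reversibility, each cell is strongly connected.

Paths related through site $j$ use the same $j$-visible transitions in the same order. They differ only by coterminal paths inside cells of $j$. Conversely, all coterminal paths inside a cell are related. Thus the discs of Definition 4 have exactly the effect of making each cell simply connected.

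Each transition belongs to exactly one cell. We may therefore replace every cell by a star joining a new vertex to its states, without changing the fundamental group. The result is a connected graph with $2|R|$ edges and $|R|+k_1+k_2$ vertices, which gives the rank.

Every observed event is a landmark, so Theorem 1 gives the last claim. □

In general no such test exists.

*Theorem 2:* From any finite group presentation one can construct a two-site automaton whose group $\Gamma$ is the presented group. The automaton satisfies (A1) and (A2), is diagnosable at both sites, and has a locally reversible and locally detectable mode. Hence simultaneous codiagnosability is undecidable within this class.

*Proof:* Take the relators to be nonempty and cyclically reduced. For each generator $a$, introduce events $a_j,a_j^{-1}$ observed only by site $j$. Build $R$ as follows.

1. For each generator $a$, take a cycle of two transitions labelled $a_1,a_2$.
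2. For each relator $w$, take a cycle that spells $w$ in the events $a_1^{\pm1}$.
3. Add the reverse of each of these transitions, with the inverse label.
4. Join a hub to the start of each cycle by two opposite transitions with new unobservable events.
5. Add two loops $z_1,z_2$ at the hub, with $z_j$ observed only by site $j$.

Add an initial state with a failure transition to the hub. Give every state an idle loop, and use uniform probabilities. Cyclic reduction ensures that the events leaving each state are distinct.

Each transition is a loop invisible to one site, or forms such a cycle with its reverse. So $R$ is locally reversible. The event $z_j$ is a landmark. It also proves to site $j$ that the failure has occurred, which gives diagnosability.

In $\Gamma$, the idle and hub loops are trivial and reverse transitions are inverse to each other. Hence $\Gamma$ is generated by the closed paths $\gamma_a,\gamma_w$ that go from the hub around the cycles.

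The path $\gamma_w$ is invisible to site 2, so it is trivial. It is also related, through site 1, to the product of the paths $\gamma_a^{\pm1}$ that spells $w$. Thus $a\mapsto\gamma_a$ defines a surjection from the presented group onto $\Gamma$.

Conversely, let $h_j$ send a walk to the element of the presented group spelled by its events $a_j^{\pm1}$. Both $h_1$ and $h_2$ send $\gamma_a$ to $a$. Both kill $\gamma_w$, the idle and hub loops, and each transition followed by its reverse. They therefore agree on the fundamental group of the graph.

Paths related through site $j$ have the same image under $h_j$. So this common homomorphism factors through $\Gamma$, and it inverts the surjection.

By the Adian–Rabin theorem [20], no algorithm decides whether a finite presentation defines a finite group. Theorem 1 completes the proof. □

### E. Examples

*Example 1.* Let the initial state have an idle loop and a failure transition into a one-place buffer $R=\{0,1\}$. Site $j$ observes its own deposits $\mathit{in}_j:0\to1$ and withdrawals $\mathit{out}_j:1\to0$. Both buffer states can idle, and the positive probabilities are arbitrary.

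Each site has one cell, so $\Gamma=\mathbb Z$ by Proposition 3. The system is simultaneously codiagnosable, although no event is observed by both sites.

Now give $\mathit{in}_1$ and $\mathit{out}_1$ the same label. The generator $\mathit{in}_1\mathit{out}_2$ becomes related to its inverse $\mathit{in}_2\mathit{out}_1$, so $\Gamma$ is finite. By Theorem 1(a), the system is no longer simultaneously codiagnosable.

In both systems, each site becomes certain of the failure at its first observed event. The detection times are thus identical run by run, and they do not determine the answer. □

*Example 2.* We show that the power of $n$ in Theorem 1(b) cannot be improved in general.

Let the initial state have loops $\iota,a$ and a failure transition, each with probability $1/3$. Let $R$ be one state with loops $\iota,a,b,d$, each with probability $1/4$. Take $\Sigma_{o,1}=\{a,b\}$ and $\Sigma_{o,2}=\{a,d\}$. The mode is locally reversible and locally detectable, both sites can diagnose, and $\Gamma=\mathbb Z$. We claim that $\varepsilon(n)\ge c/(n+1)$.

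Take rules with worst-case error $\varepsilon$ at delay $n$. Let the random set $A$ contain each positive time independently with probability $1/4$. For $i\notin A$, let $\varepsilon_i(A)$ be the error probability in the following experiment:

- $a$ occurs exactly at the times in $A$;
- the failure occurs at time $i$, and the other earlier steps are idle;
- the other later steps are independent and uniform on $\{\iota,b,d\}$.

Averaging over the part of $A$ after time $i$ gives the true law of the continuation. Hence $E[\varepsilon_i(A)\mathbf 1\{i\notin A\}]\le\varepsilon$.

Fix $A$ with $1\notin A$. Deleting the times in $A$ leaves the mode with loops $\iota,b,d$, whose group is trivial. Repeat the proof of Theorem 1(a) with $t=n+1$, placing the failure at the successive times outside $A$. It gives some $i\le n+1$ with $\varepsilon_i(A)\ge c_0$, where $c_0>0$ depends on neither $A$ nor $n$.

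Summing over $i$ and averaging over $A$ yields $(n+1)\varepsilon\ge3c_0/4$. □

## V. Concluding Remarks

We have studied the problem of raising simultaneous alarms without communication. For automata satisfying (A1) and (A2) with a locally reversible and locally detectable failure mode, the only obstruction beyond local diagnosability is finiteness of the group of the mode. When both obstructions are absent, delay $n$ permits error $O((\log n)^3/n)$. The negative half of Theorem 1 does not need detectability, and the positive half does not need reversibility.

Several questions remain. We do not know whether the logarithmic factor can be removed. Example 2 gives a lower bound for one system, and other systems may allow faster decay, so it is natural to ask how the exact rate depends on $\Gamma$. Finally, our characterization does not cover several failure modes, irreversible modes with finite group, or modes with infinite group in which some site has no landmark.
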